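# Continuous Selections Characterize the Compact Convex Subsets of Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a compact convex set in a real Hausdorff topological vector space. We ask when a point can be chosen continuously from each non-empty closed convex subset of $X$. We prove that each of the following holds exactly when $X$ is affinely homeomorphic to a norm compact subset of Hilbert space: the continuous selections detect convergence of sequences of convex sets; every point of every convex set is chosen by some continuous selection; some continuous selection chooses an extreme point only from singletons. Neither metrizability nor local convexity is assumed. A continuous selection on triangles already forces $X$ to be metrizable, so in a locally convex space a single continuous selection yields the embedding.

We apply these results to mixed strategies, multipliers and parametric problems in complete linear metric spaces. We also construct a compact family of polytopes in $L_p[0,1]$, $0\le p<1$, on which no selection is continuous.

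## 1. Introduction

Let $X$ be a non-empty compact convex subset of a real Hausdorff topological vector space. Let $\mathscr C(X)$ be the set of its non-empty closed convex subsets, with the Vietoris topology. (For metrizable $X$, this is the topology of the Hausdorff metric.) A *convex algorithm* is a sequence $\{A_n\}$ in $\mathscr C(X)$, where $A_n$ represents the solutions tied at the $n$th iteration. A *selection* is a mapping $s$ with $s(K)\in K$ for each $K$ in its domain, which is $\mathscr C(X)$ unless we say otherwise. A continuous selection breaks ties for all convergent algorithms at once, since $A_n\to A_\infty$ implies $s(A_n)\to s(A_\infty)$.

Schochetman and Smith [16, Corollary 3.5 and Theorem 4.1] showed that such rules are plentiful when $X$ is a compact subset of Hilbert space. For each $p$ in $X$, the point $s_p(K)$ of $K$ nearest to $p$ depends continuously on $K\in\mathscr C(X)$, and these selections together detect whether an algorithm converges. Their proof that limits of convex sets are convex works in any linear metric space [16, Lemma 3.8], but their rule uses the Hilbert norm. Could some other rule do the same work in a larger class of spaces?

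We show that it cannot. Call $X$ *Hilbertian* if it is affinely homeomorphic to a norm compact subset of $\ell_2$. Our main result, Theorem 3.5, says that the continuous selections, however they are constructed, detect convergence of convex algorithms *if and only if* $X$ is Hilbertian. There are two obstructions. If $X$ is not metrizable, there is no continuous selection, even on triangles. If $X$ is metrizable but not locally convex, then either there is none, or there is a convex set with more than one point from which all continuous selections choose the same extreme point.

The background is Michael's selection theorem for lower semicontinuous mappings [11]. It can fail without metrizability [2, 17]. In locally convex spaces, Mägerl [9] showed that $X$ must be metrizable if all lower semicontinuous mappings into $\mathscr C(X)$ are to have continuous selections. Hervé [4] obtained metrizability from a continuous strictly convex function. Theorem 3.1 needs less than either hypothesis and does not require local convexity.

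Michael's theorem can also fail without local convexity, by Cauty's example of a linear metric space that is not an absolute retract [1]. Dobrowolski and van Mill [3] characterized the convex absolute retracts by near-selections. We deal with *continuous* mappings having compact convex values, which leave much less room for counterexamples (see the remark in Section 4.2). To our knowledge, the characterizations below are new.

Section 2 collects the topological tools. In Section 3, we establish the two obstructions and deduce the characterization. In Section 4, we treat (1) mixed strategies and multipliers, (2) parametric problems, and (3) convergence in probability. The last application shows that a metrizable set which is not locally convex may or may not have a continuous selection. We do not classify the sets of that kind which have one.

## 2. Topological Preliminaries

An *F-seminorm* is a non-negative subadditive function $q$ on a vector space such that $q(0)=0$ and $q(tx)\le q(x)$ for $|t|\le1$. Sums and positive multiples of F-seminorms are F-seminorms. In a topological vector space, every neighborhood of $0$ contains a set $\{q\le1\}$ with $q$ a continuous F-seminorm [5, Chapter 2]. In a linear metric space, we take the metric to be $\|x-y\|$, where $\|\cdot\|$ is an F-seminorm vanishing only at $0$ [6, Chapter 1].

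Continuity of the linear operations implies that
$$(x_1,\dots,x_k)\mapsto\operatorname{conv}\{x_1,\dots,x_k\}
\qquad\text{and}\qquad (K,L)\mapsto\tfrac12(K+L)$$
are continuous mappings into $\mathscr C(X)$. If $X$ is metrizable, we write $d$ for a compatible metric and $D$ for the corresponding Hausdorff metric. Then $\mathscr C(X)$ is compact, being closed in the space of all non-empty compact subsets of $X$ [10; 16, Lemma 3.8].

The *set* $X$ is *locally convex* if each of its points has a base of convex relative neighborhoods, not necessarily open. The following theorem is due to Lawson [8] and Roberts [15].

**Theorem 2.1.** *A locally convex compact convex set is affinely homeomorphic to a subset of a Hausdorff locally convex space.*

**Corollary 2.2.** *Suppose $X$ is metrizable. If $X$ is locally convex, or if the continuous affine functions on $X$ separate its points, then $X$ is Hilbertian.*

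*Proof.* By Theorem 2.1 and the Hahn–Banach theorem, the first hypothesis implies the second. The complement of the diagonal in $X\times X$ is Lindelöf, so countably many continuous affine functions $a_j$ separate points. Normalize them so that $|a_j|\le1$. Then $x\mapsto(2^{-j}a_j(x))_j$ is a continuous affine injection of the compact set $X$ into $\ell_2$. ∎

A *polytope* is the convex hull of a non-empty finite set. Its affine hull carries the Euclidean topology. Let $P$ be a polytope of positive dimension, and let $y$ be in its relative interior. Denote by $\mathscr H(P,y)$ the family of sections $P\cap H$, where $H$ is a hyperplane of the affine hull of $P$ passing through $y$. Each vertex of such a section lies on a segment joining two vertices of $P$.

It is classical that $y$ is the centroid of one of these sections. A standard degree argument gives the same conclusion for any continuous selection.

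**Lemma 2.3.** *The family $\mathscr H(P,y)$ is compact, and every continuous selection on it takes the value $y$.*

*Proof.* Identify the affine hull with $\mathbb R^n$ and $y$ with $0$. The case $n=1$ is trivial, so let $n\ge2$.

The mapping $a\mapsto P\cap a^\perp$ is continuous on $S^{n-1}$. Indeed, its graph is closed. Moreover, if $x\in P\cap a^\perp$ and $0\le t<1$, then $tx$ is interior to $P$, so its projection on $b^\perp$ lies in $P$ for $b$ near $a$. Continuity and compactness follow.

Suppose a continuous selection $s$ omits $0$, and put
$$g(a)=\frac{s(P\cap a^\perp)}{|s(P\cap a^\perp)|}.$$
Since $g(a)\perp a$, the formula $a\cos t+g(a)\sin t$, $0\le t\le\pi/2$, is a homotopy on $S^{n-1}$ from the identity to $g$. Thus $g$ has degree $1$. But $g(-a)=g(a)$, so $g$ factors through the double covering $S^{n-1}\to\mathbb{RP}^{n-1}$, whose degree modulo $2$ is zero. This is a contradiction. ∎

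Without local convexity, the closed convex hull of a compact set need not be compact. We use the following familiar substitute (compare [14]).

**Lemma 2.4.** *Let $K,K_1,K_2,\dots$ be non-empty compact convex subsets of a complete linear metric space, with $\sum_nD(K_n,K)<\infty$. Then the closed convex hull of their union is compact.*

*Proof.* A point of the convex hull is a finite convex combination using at most one point from each set. For $n>N$, replace the point from $K_n$ by a nearest point of $K$. This moves the combination by at most $\sum_{n>N}D(K_n,K)$ and puts it in the compact set $\operatorname{conv}(K\cup K_1\cup\dots\cup K_N)$. Hence the convex hull is totally bounded. ∎

## 3. Selection Existence Results

A *triangle* is a set $\operatorname{conv}\{a,b,c\}$, possibly degenerate. Our first argument places a parallelepiped in $X$ and compares two disjoint triangles in it. They are modeled on $\operatorname{conv}\{e_1,e_2,e_3\}$ and its reflection in the center of the unit cube, which have the same projection on every axis.

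**Theorem 3.1.** *Let $s$ be a selection on the triangles in $X$ such that*
$$\sigma(a,b,c)=s(\operatorname{conv}\{a,b,c\})$$
*is continuous on $X^3$. Then $X$ is metrizable. In particular, this holds if $s$ is continuous.*

*Proof.* Suppose $X$ is not metrizable. No countable family $\{q_j\}$ of continuous F-seminorms separates its points. Otherwise, $\sum_j2^{-j}\min(1,q_j(x-y))$ would be a continuous metric on the compact space $X$ and would induce its topology.

By recursion on $\alpha<\omega_1$, we choose distinct points $x_\alpha,x'_\alpha\in X$ and continuous F-seminorms $p_\alpha\le q_\alpha$. With $v_\alpha=(x'_\alpha-x_\alpha)/6$, we require
$$q_\beta(v_\alpha)=0\quad(\beta<\alpha),\qquad p_\alpha(v_\alpha/3)\ge5,\tag{1}$$
and, for $u,u'\in X^3$,
$$\max_{1\le j\le3}q_\alpha(u_j-u'_j)\le2
\quad\Longrightarrow\quad
p_\alpha(\sigma(u)-\sigma(u'))\le1.\tag{2}$$
The points exist because only countably many $q_\beta$ have been chosen. The F-seminorm $p_\alpha$ exists because $v_\alpha\ne0$. Finally, $q_\alpha$ exists because $\sigma$ is uniformly continuous.

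For each $\beta$, partition the compact set $(X-X)/6$ into finitely many numbered cells of $q_\beta$-diameter at most $1$. For infinitely many $\beta$ the number of cells is the same, and we keep only those indices. Color a pair $\alpha<\beta$ by the number of the cell in the $\beta$th partition that contains $v_\alpha$. Ramsey's theorem gives six indices
$$\alpha_1<\beta_1<\alpha_2<\beta_2<\alpha_3<\beta_3$$
all of whose pairs have the same color.

Write $p_i=p_{\alpha_i}$, $q_i=q_{\alpha_i}$ and $w_i=v_{\alpha_i}-v_{\beta_i}$. Then
$$p_i(w_i/3)\ge5,\qquad p_i(w_j)\le q_i(w_j)\le1\quad(j\ne i).\tag{3}$$
The first inequality follows from (1), as does the second when $j>i$. When $j<i$, the vectors $v_{\alpha_j}$ and $v_{\beta_j}$ lie in the same cell of the $\alpha_i$th partition.

Put
$$c=\frac16\sum_{i=1}^3(x_{\alpha_i}+x'_{\beta_i}).$$
For $t\in[0,1]^3$, the point $c+\sum_it_iw_i$ belongs to $X$, since it is an average of points on the six segments $[x_{\alpha_i},x'_{\alpha_i}]$ and $[x'_{\beta_i},x_{\beta_i}]$. Consider the triples
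$$u=(c+w_1,\ c+w_2,\ c+w_3),$$
$$u'=(c+w_2+w_3,\ c+w_1+w_3,\ c+w_1+w_2).$$

Fix $i$, and replace $w_j$ by $0$ for $j\ne i$ in both triples. Each entry moves a $q_i$-distance of at most $2$. Both new triples have convex hull $[c,c+w_i]$, so $\sigma$ takes the same value at them. By (2),
$$p_i(\sigma(u')-\sigma(u))\le2,\qquad i=1,2,3.\tag{4}$$

On the other hand, since $s$ is a selection,
$$\sigma(u)=c+\sum_j\lambda_jw_j,\qquad \sigma(u')=c+\sum_j\mu_jw_j,$$
where $\lambda_j,\mu_j\in[0,1]$, $\sum_j\lambda_j=1$ and $\sum_j\mu_j=2$. Choose $i$ with $\mu_i-\lambda_i\ge1/3$. By (3),
$$p_i(\sigma(u')-\sigma(u))\ge p_i(w_i/3)-\sum_{j\ne i}p_i(w_j)\ge3,$$
contrary to (4). ∎

We turn to local convexity. Suppose $X$ is metrizable and $p\in X$. Let $\mathscr N_p$ be the family of all $K\in\mathscr C(X)$ for which there are finite sets $V_n\subseteq X$ with
$$V_n\to\{p\}\qquad\text{and}\qquad\operatorname{conv}V_n\to K.$$
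This definition is modeled on Roberts's needle points [14; 6], for which the limit $K$ is a segment. Here we have no control over the shape of $K$, and we use minimality instead.

**Lemma 3.2.** *Suppose $X$ is metrizable and $p\in X$.*

(i) *The family $\mathscr N_p$ is closed, and each of its members contains $p$. If $K,L\in\mathscr N_p$, then $\frac12(K+L)\in\mathscr N_p$.*

(ii) *If $\{p\}$ is the only member of $\mathscr N_p$, then $p$ has a base of convex neighborhoods in $X$.*

(iii) *If $y\in L\in\mathscr N_p$, then some subset of $L$ is minimal under inclusion among the members of $\mathscr N_p$ containing $y$.*

*Proof.* (i) Closedness follows by a diagonal choice, and clearly $p$ belongs to every member. If $V_n$ and $W_n$ serve for $K$ and $L$, then $\frac12(V_n+W_n)$ serves for $\frac12(K+L)$.

(ii) If the convex hulls of the balls about $p$ shrink to $p$, they form the required base. Otherwise, there are $\varepsilon>0$ and finite sets $V_n\to\{p\}$ with $D(\operatorname{conv}V_n,\{p\})\ge\varepsilon$. A convergent subsequence gives a member of $\mathscr N_p$ other than $\{p\}$.

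(iii) Let $\{z_j\}$ be dense in $X$. The function $K\mapsto\sum_j2^{-j}d(z_j,K)$ is continuous, and it increases strictly when $K$ is replaced by a proper non-empty closed subset. Maximize it on the non-empty compact family $\{K\in\mathscr N_p:y\in K\subseteq L\}$. ∎

**Lemma 3.3.** *Suppose $X$ is metrizable and $K$ is minimal among the members of $\mathscr N_p$ containing $y$. Then $s(K)=y$ for every continuous selection $s$.*

*Proof.* We may assume that $K$ is not a singleton. Choose finite sets $V_n\to\{p\}$ such that $P_n=\operatorname{conv}V_n$ has positive dimension and converges to $K$. Choose $y_n$ in the relative interior of $P_n$ with $y_n\to y$. By Lemma 2.3, there is $Q_n\in\mathscr H(P_n,y_n)$ with $s(Q_n)=y_n$. Passing to a subsequence, suppose $Q_n\to Q$.

Every vertex of $Q_n$ lies on a segment joining two points of $V_n$. By continuity of $(a,b)\mapsto[a,b]$ at $(p,p)$, the vertex sets of the $Q_n$ converge to $\{p\}$. Hence $Q\in\mathscr N_p$. Since $y_n\in Q_n\subseteq P_n$, we also have $y\in Q\subseteq K$. Minimality gives $Q=K$, and so
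$$s(K)=\lim s(Q_n)=\lim y_n=y.\qquad∎$$

**Theorem 3.4.** *Suppose $X$ is not locally convex but admits a continuous selection. Then there are a set $K\in\mathscr C(X)$ with more than one point and an extreme point $y$ of $K$ such that $s(K)=y$ for all continuous selections $s$.*

*Proof.* By Theorem 3.1, $X$ is metrizable. By Lemma 3.2, there are distinct points $p,y$ and a set $K$ minimal among the members of $\mathscr N_p$ containing $y$. This set also contains $p$. In view of Lemma 3.3, it remains to show that $y$ is extreme.

Suppose $y=\frac12(y_1+y_2)$ with $y_1,y_2\in K$. Choose $K_i\subseteq K$ minimal among the members of $\mathscr N_p$ containing $y_i$. The set $\frac12(K_1+K_2)$ belongs to $\mathscr N_p$, contains $y$ and lies in $K$. It therefore equals $K$.

We now use Rådström's cancellation argument [12]. From $K\subseteq\frac12K_1+\frac12K$ and the convexity of $K_1$, we obtain
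$$K\subseteq(1-2^{-n})K_1+2^{-n}K,\qquad n=1,2,\dots.$$
By compactness, $K\subseteq K_1$, so $K=K_1$. For any continuous selection $s$, Lemma 3.3 gives $y_1=s(K_1)=s(K)=y$. Thus $y_1=y_2=y$. ∎

We can now prove the characterization.

**Theorem 3.5.** *Let $X$ be a non-empty compact convex subset of a real Hausdorff topological vector space. The following are equivalent:*

(i) *$X$ is Hilbertian.*

(ii) *Whenever $p\in K\in\mathscr C(X)$, some continuous selection satisfies $s(K)=p$.*

(iii) *A sequence $\{A_n\}$ in $\mathscr C(X)$ converges if and only if $\{s(A_n)\}$ converges for every continuous selection $s$.*

(iv) *There is a continuous selection $s$ such that $s(K)$ is an extreme point of $K$ only when $K$ is a singleton.*

*Proof.* Assume (i). We may suppose $X\subseteq\ell_2$. The nearest-point selections $s_p$ are continuous [16, Theorem 4.1], and $s_p(K)=p$ when $p\in K$. This proves (ii).

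A divergent sequence in $\mathscr C(X)$ has distinct subsequential limits $K$ and $L$, say with $p\in K\setminus L$. Then $s_p(K)\ne s_p(L)$, so $s_p$ diverges along the sequence. This proves (iii).

For (iv), let $\{p_j\}_{j\ge1}$ be dense in $X$. Then $s=\sum_j2^{-j}s_{p_j}$ is a continuous selection. The points $s_{p_j}(K)$ are dense in $K$. If $K$ is not a singleton, choose $j$ with $s_{p_j}(K)\ne s(K)$. Since
$$s(K)=2^{-j}s_{p_j}(K)+(1-2^{-j})z$$
for some $z\in K$, the point $s(K)$ is not extreme.

Conversely, assume one of (ii)–(iv). We may suppose $X$ has at least two points. Then a continuous selection exists. (Under (iii), this is because a sequence alternating between two singletons diverges.) By Theorem 3.1, $X$ is metrizable.

Suppose $X$ is not locally convex, and take $K$ and $y$ from Theorem 3.4. Condition (ii) fails at every $p\in K\setminus\{y\}$. Condition (iii) fails for the sequence $K,\{y\},K,\{y\},\dots$. Condition (iv) fails at $K$. Hence $X$ is locally convex, and Corollary 2.2 gives (i). ∎

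**Corollary 3.6.** *Suppose the continuous affine functions separate the points of $X$, as they do when the ambient space is locally convex. The following are equivalent:*

(i) *$X$ is Hilbertian.*

(ii) *There is a continuous selection on $\mathscr C(X)$.*

(iii) *There is a continuous selection on the triangles in $X$.*

*Proof.* Theorem 3.5 shows that (i) implies (ii), and (ii) clearly implies (iii). Theorem 3.1 and Corollary 2.2 show that (iii) implies (i). ∎

*Remarks.* (1) Triangles cannot be replaced by segments. For every $X$, the midpoint is a continuous selection on segments, because $(a,b)\mapsto[a,b]$ is a quotient mapping. (2) The separation hypothesis in Corollary 3.6 cannot be dropped; see Theorem 4.5(iii).

Two examples illustrate the first obstruction.

**Example 3.7.** Give the strategy space $X=[-1,1]^T$ the product topology. For countable $T$, as in [16, Example 3.11], it is Hilbertian. For uncountable $T$, it is not metrizable and has no continuous selection on triangles.

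**Example 3.8.** In a non-metrizable space, continuity generally requires more than convergence along sequences. Sometimes sequences suffice. Let $X$ be the set of non-decreasing functions from $[0,1]$ to $[0,1]$, regarded as cumulative production plans, with pointwise convergence. This is the Helly space, which is compact and first countable but not metrizable [7, Problem 5.M].

For every selection $s$, there is a convergent *sequence* of triangles in $X$ along which $s$ diverges. Otherwise, interlacing a convergent sequence in $X^3$ with its limit would show that $\sigma$ is sequentially continuous. Since $X^3$ is first countable, $\sigma$ would be continuous, contrary to Theorem 3.1.

## 4. Applications

A tie-breaking rule might be allowed to change from one iteration to the next. We first note that, for metrizable $X$, this does not avoid the obstructions.

**Lemma 4.1.** *Let $X$ be metrizable, and let $s_1,s_2,\dots$ be arbitrary selections. If $\{s_n(A_n)\}$ converges for every convergent convex algorithm, then $s(K)=\lim_ns_n(K)$ is a continuous selection.*

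*Proof.* Constant algorithms show that $s$ is a well-defined selection. Suppose $K_j\to K$. Choose even integers $n_1<n_2<\cdots$ with $d(s_{n_j}(K_j),s(K_j))<1/j$. Put $A_{n_j}=K_j$, and $A_n=K$ for all other $n$. Then $\{s_n(A_n)\}$ converges, and its odd terms show that the limit is $s(K)$. Hence $s(K_j)\to s(K)$. ∎

### 4.1. Mixed Strategies and Multipliers

Sets of mixed strategies and bounded sets of multipliers are usually made compact by a weak topology. In these cases, Corollary 3.6 decides whether ties can be broken continuously.

**Theorem 4.2.** *In each case below, a continuous selection on $\mathscr C(X)$, or on the triangles in $X$, exists exactly under the stated condition.*

(i) *$X$ is the set of Radon probability measures on a compact Hausdorff space $T$, with the weak\* topology. The condition is that $T$ be metrizable.*

(ii) *$X$ is the dual unit ball of a Banach space $E$, with the weak\* topology. The condition is that $E$ be separable.*

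(iii) *$X$ is a weakly compact convex subset of a Banach space, with the weak topology. The condition is that $X$ be norm separable.*

*Proof.* Each topology is locally convex, and each condition is the standard criterion for metrizability of $X$. Apply Corollaries 2.2 and 3.6. ∎

### 4.2. Parametric Problems

Let $E$ be a complete linear metric space, and let $\mathscr C(E)$ be the space of its non-empty compact convex subsets with the Hausdorff metric. Suppose a solution set $F(z)\in\mathscr C(E)$ varies continuously with a parameter $z$. We ask whether every solution at one parameter value can be continued to all the others.

**Theorem 4.3.** *For a complete linear metric space $E$, the following are equivalent:*

(i) *Every member of $\mathscr C(E)$ is Hilbertian.*

(ii) *For every topological space $Z$, continuous $F:Z\to\mathscr C(E)$, $z_0\in Z$ and $p\in F(z_0)$, there is a continuous $g:Z\to E$ with $g(z_0)=p$ and $g(z)\in F(z)$ for all $z$.*

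*These conditions hold if the continuous linear functionals separate the points of $E$.*

*Proof.* (ii) implies (i): Given $X\in\mathscr C(E)$, take $Z=\mathscr C(X)$ and let $F$ be the inclusion. Then apply Theorem 3.5.

(i) implies (ii): It suffices to construct a continuous selection $s$ on $\mathscr C(E)$ with $s(K_0)=p$, where $K_0=F(z_0)$. We select a measure and take its barycenter, a device familiar in selection theory [13].

Let $B$ be the dual of the Banach space of bounded Lipschitz functions on $E$, normed by the larger of the supremum and the Lipschitz constant. For compact $K\subseteq E$, the probability measures on $K$ form a convex subset $P(K)$ of $B$. By the Arzelà–Ascoli theorem, the norm induces the usual weak topology on $P(K)$. Thus $P(K)$ is compact and is the closed convex hull of the point masses on $K$. Since $\|\delta_x-\delta_y\|_B\le\|x-y\|$, the mapping $K\mapsto P(K)$ is Hausdorff continuous. It remains lower semicontinuous when its value at $K_0$ is replaced by $\{\delta_p\}$.

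Michael's theorem [11] states that a lower semicontinuous mapping from a metric space to the non-empty closed convex subsets of a Banach space has a continuous selection. We therefore obtain a continuous mapping $K\mapsto\mu_K\in P(K)$ with $\mu_{K_0}=\delta_p$.

On a Hilbertian set $Y$, every probability measure $\mu$ has a barycenter. This is the unique point of $Y$ at which each continuous affine function equals its integral, and it depends continuously on $\mu\in P(Y)$. Let $s(K)$ be the barycenter of $\mu_K$ in $K$. By restriction of affine functions, it is also the barycenter in any $Y\in\mathscr C(E)$ containing $K$. Clearly $s(K_0)=p$.

Suppose $K_n\to K$. By Lemma 2.4, every subsequence has a further subsequence whose terms lie, together with $K$, in one $Y\in\mathscr C(E)$. Along it, $\mu_{K_n}\to\mu_K$ in $P(Y)$, so $s(K_n)\to s(K)$. Hence $s$ is continuous.

The last assertion follows from Corollary 2.2. ∎

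*Remark.* The theorem covers $\ell_p$, $0<p<1$. By contrast, selection for lower semicontinuous mappings fails in every linear metric space that is not locally convex. The argument is short, and we claim no novelty for it. There are simplices $S_n$ whose vertices tend to $0$ and which contain points $y_n$ bounded away from $0$. On the one-point compactification of their disjoint union, let $F(z)$ be the smallest face containing $z$, and put $F(\infty)=\{0\}$. This mapping is lower semicontinuous. A continuous selection would map every face of $S_n$ into itself. By Brouwer's theorem it would map $S_n$ onto itself and take the value $y_n$ there, contradicting continuity at $\infty$.

### 4.3. Convergence in Probability

Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous, concave and non-decreasing. Assume that $\varphi$ vanishes only at $0$ and that $\varphi(t)/t\to0$ as $t\to\infty$. Let $L_\varphi$ be the complete linear metric space of random variables on $[0,1]$, with Lebesgue measure, for which
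$$\|x\|=\mathbb E\,\varphi(|x|)<\infty.$$
The choice $\varphi(t)=t^p$ gives $L_p$, $0<p<1$. The choice $\varphi(t)=\min(t,1)$ gives $L_0$, with convergence in probability.

Let $I$ be the segment of constant functions between $0$ and $1$, and put
$$\varepsilon_m=2\varphi(1/m)+\varphi(m)/m,$$
so that $\varepsilon_m\to0$. The next lemma is a form of Roberts's needle construction [6, Chapter 9]. We include a proof.

**Lemma 4.4.** *For each integer $m\ge2$, there are a polytope $P_m$ of non-negative functions, of positive dimension, and a point $y_m$ in its relative interior with the following properties. Every point of $P_m$ is within $\varepsilon_m$ of $I$, every vertex is within $\varepsilon_m$ of $0$, and $\|y_m-1\|\le\varepsilon_m$.*

*Proof.* Put $M_k=m^{5k}$ for $1\le k\le m$, and $N=m^2M_m$. Let $\xi_{ik}$, $1\le i\le N$, $1\le k\le m$, be independent, with $\xi_{ik}=M_k$ with probability $1/M_k$ and $\xi_{ik}=0$ otherwise. Define
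$$x_i=\frac1m\sum_{k=1}^m\xi_{ik},\qquad
P_m=\operatorname{conv}\{x_1,\dots,x_N\},\qquad
y_m=\frac1N\sum_{i=1}^Nx_i.$$

Consider a convex combination $x=\sum_i\lambda_ix_i$. Call $(i,k)$ *light* if $\lambda_iM_k\le m^{-2}$, *heavy* if $\lambda_iM_k\ge m^2$, and *intermediate* otherwise. Split $x=m^{-1}\sum_{i,k}\lambda_i\xi_{ik}$ into three parts accordingly.

The light part has a mean $c\in[0,1]$ and variance at most
$$m^{-2}\sum_{\text{light}}\lambda_i^2M_k\le m^{-3}.$$
By Jensen's inequality, its distance from the constant $c$ is at most $\varphi(1/m)$.

For each $i$, at most one $k$ is intermediate, because $M_{k+1}/M_k>m^4$. The intermediate part therefore has mean at most $1/m$, and its distance from $0$ is at most $\varphi(1/m)$.

The heavy part has mean at most $1$ and vanishes outside an event of probability at most
$$\sum_{\text{heavy}}M_k^{-1}\le m^{-2}\sum_{i,k}\lambda_i=1/m.$$
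Enlarge this event to have probability $1/m$ and apply Jensen's inequality on it. The distance of the heavy part from $0$ is then at most $\varphi(m)/m$.

Thus $\|x-c\|\le\varepsilon_m$. For $x=x_i$, all pairs with non-zero weight are heavy, so $c=0$. For $x=y_m$, all pairs are light, so $c=1$. ∎

**Theorem 4.5.** *Let $L_\varphi$ be as above.*

(i) *There is a compact family of polytopes in $L_\varphi$ on which no selection is continuous.*

(ii) *There is a compact convex $X\subseteq L_\varphi$ such that, for any selections $s_1,s_2,\dots$ on $\mathscr C(X)$, the sequence $\{s_n(A_n)\}$ diverges for some convergent convex algorithm.*

(iii) *Every non-empty compact convex set of non-negative functions in $L_\varphi$ admits a continuous selection, although some such sets are not Hilbertian.*

*Proof.* Restrict $m$ to a subsequence for which $\sum_m\varepsilon_m<\infty$.

(i) Let $Q\in\mathscr H(P_m,y_m)$. It contains $y_m$, and each of its vertices is within $2\varepsilon_m$ of $0$. Since $Q$ is convex and lies in $P_m$, we have $D(Q,I)\le3\varepsilon_m$. The same estimate holds for $P_m$ itself. It also holds for the reflected set $1-Q$, because $1-I=I$. Hence
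$$\mathscr F=\{I\}\cup\bigcup_m\bigl(\mathscr H(P_m,y_m)\cup\mathscr H(1-P_m,1-y_m)\bigr)$$
is compact.

Suppose $s$ is a continuous selection on $\mathscr F$. By Lemma 2.3, it takes the value $y_m$ on $\mathscr H(P_m,y_m)$, so $s(I)=\lim y_m=1$. It also takes the value $1-y_m$ on the reflected family, so $s(I)=0$. This is impossible.

(ii) By Lemma 2.4, the closed convex hull $X_+$ of $I$ and the $P_m$ is compact. So is $X=\operatorname{conv}(X_+\cup(1-X_+))$. Since $\mathscr F\subseteq\mathscr C(X)$, the assertion follows from (i) and Lemma 4.1.

(iii) On the non-negative functions, $f(x)=\mathbb E\,(1+x)^{-1}$ is continuous and strictly convex. It therefore has a unique minimizer on every non-empty compact convex set. This minimizer is a continuous selection by [16, Theorem 3.2]. Finally, $X_+$ is not Hilbertian, since the vertices of $P_m$ tend to $0$ while their convex combinations $y_m$ tend to $1$. ∎

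*Remarks.* (1) In $X_+$, the conclusion of Theorem 3.4 holds with $K=I$ and $y=1$. Thus every continuous tie-breaking rule for convex sets of non-negative random variables chooses the upper endpoint of the deterministic interval $I$. (2) The set $X_+$ depends on a sign constraint. We do not know whether a centrally symmetric compact convex set with a continuous selection must be Hilbertian.
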